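# The Price of Dimension Reduction in Efficient Sparse Linear Bandits: A Size–Regret Trade-off under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sparse linear contextual bandit algorithms that run in polynomial time and act through a small model, as methods based on feature selection or random projection do. A learner is *$b$-compact* if each decision uses only $b$ bits of learned information, or reads only $b$ feature entries. The model may have any form, and training may use all past data. Let $d$ be the dimension, let the horizon $T$ be at most polynomial in $d$, and let $\log d\le b\le\min\{T,\exp(\log^{0.3}d)\}$. Assuming the randomized Exponential Time Hypothesis, we prove that every such learner has regret at least $T^{2/3}b^{-1/3}/\log^3d$ for infinitely many $d$. This holds with two arms, sparsity at most $\log^3d$, and a constant compatibility parameter. Without the compatibility condition, the bound becomes $T/(\sqrt b\log^3d)$. For this class of instances and $b\ge\log^5d$, an efficient compact algorithm matches the two bounds up to logarithmic factors when $T\ge b^5$ and $T\ge b^2$, respectively. Under the hypothesis and compatibility, $2/3$ is therefore the optimal exponent of $T$ for efficient learners with models of polylogarithmic size, although exhaustive search attains $1/2$ on the same instances.

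**CCS CONCEPTS:** Theory of computation → Online learning algorithms; Problems, reductions and completeness.

**KEYWORDS:** Contextual Bandit, Sparsity, Dimensionality Reduction, Computational Lower Bounds

## 1 INTRODUCTION

Contextual bandits are often deployed with far more features than a decision-maker can afford to use at each arrival. The usual remedy is to reduce the dimension by selecting a few features, by projecting the features at random, or by doing both. If only $s$ of the $d$ features affect the reward, then a good policy has a description of about $s\log d$ bits, so one may hope that the reduction costs nothing.

Wang, Wei, and Yao [29] pursue this goal with LRP-Bandit, which keeps the features selected by a thresholded Lasso and randomly projects a subsample of the others. They point out that projection alone leaves a regret term linear in $T$. Under a compatibility condition, they report regret $\tilde O(s^{3/2}T^{2/3})$ for the combined method, and they compare it with the $T^{2/3}$ lower bound of Hao, Lattimore, and Wang [14]. That lower bound, however, uses a large number of arms. With a fixed number of arms, exhaustive search over sparse models gives regret $\tilde O(\sqrt{sT})$ [27]. This leaves open whether the loss comes from the particular reductions tried so far, or whether every efficiently computable reduction must incur it.

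**Main Contributions:** We show that the loss is unavoidable under a standard worst-case complexity assumption, and we determine its size. The lower bounds below assume the randomized Exponential Time Hypothesis (ETH). They hold for infinitely many $d$, with two arms, $s\le\log^3d$, $T\le d^{O(1)}$, and $\log d\le b\le\min\{T,\exp(\log^{0.3}d)\}$.

First, every efficient $b$-compact learner has regret $\tilde\Omega(T^{2/3}b^{-1/3})$ under compatibility and $\tilde\Omega(T/\sqrt b)$ without it (Theorem 3.4). The model need not be sparse or linear, and random projection matrices are not charged to its size. Thus, for models of polylogarithmic size, neither the exponent $2/3$ nor the nearly linear regret without compatibility can be removed by a better sketch.

Second, both bounds are attained. Our algorithm keeps the Lasso-selected features and samples further features according to learned weights (Theorem 4.3). For $b\ge\log^5d$, it matches the first bound when $T\ge b^5$ and the second when $T\ge b^2$.

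Third, the argument applies to ordinary sparse regression. With any polynomial number of samples, no efficient algorithm can always output a $b$-compact predictor with squared error below $1/(b\log^5d)$ (Corollary 3.5). Maurey's classical sampling method is therefore optimal up to logarithmic factors among all efficient ways of compressing a predictor to such a size.

**Table 1: Regret for polylogarithmic sparsity, with logarithmic factors omitted. The lower bounds of this paper assume randomized ETH and the parameter range (3).**

| Result | Arms | Time | Model size | Compatibility | Regret |
|---|---|---|---|---|---|
| Hao et al. [14] | many | any | any | yes | $\Omega(T^{2/3})$, data-poor |
| Wang et al. [29] | any | polynomial | polylog | yes | $O(T^{2/3})$ |
| Simchi-Levi and Xu [27] | 2 | exhaustive | polylog | no | $O(T^{1/2})$ |
| Theorem 3.4(a) | 2 | polynomial | $b$ | yes | $\Omega(T^{2/3}b^{-1/3})$ |
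| Theorem 4.3(a) | 2 | polynomial | $b$ | yes | $O(T^{2/3}b^{-1/3}+T^{3/5})$ |
| Theorem 3.4(b) | 2 | polynomial | $b$ | no | $\Omega(Tb^{-1/2})$ |
| Theorem 4.3(b) | 2 | polynomial | $b$ | no | $O(Tb^{-1/2}+T^{3/4})$ |

**Related Literature:** Lasso bandits attain $\sqrt T$ or logarithmic regret under additional margin or diversity conditions [3, 21, 23], or with a dependence on the variance of propensity-weighted rewards [19]. A minimum signal condition also improves the rate [14, 29]. We impose none of these. Random projection is used for bandits in [29, 30]. Steinhardt and Duchi [28] prove that $b$ bits of total memory raise the sample complexity of sparse regression by a factor of about $d/b$. Their obstruction disappears if training may store the data, and it allows the error to vanish with polynomially many samples. Ours persists in both situations.

Worst-case hardness is known for regression algorithms that must output a sparse linear predictor [9, 22, 31]. It is also known for online regression in which only slightly more than $s$ features of each example are ever revealed [8]. For unrestricted outputs, lower bounds rest on average-case or lattice assumptions [6, 13, 18]. To our knowledge, none of these works determines the error or regret of efficient algorithms as a function of the size of an arbitrary model.

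The closest work in method is that of Hirahara [15], who uses secret sharing and hidden keys to prove that learning short programs is NP-hard. We borrow that plan. Our sharing scheme must be linear over the reals, so it leaks information, and the rate of leakage produces the exponents in Table 1. The keys are analyzed with the index gadget and the dense-source decomposition of query-to-communication lifting [11].

The scheme needs a gap for sparse linear dependencies that is superpolynomial in $s$ and robust to approximation; compare the constant-factor gaps for parameterized coding problems in [5, 12]. We construct it from the multiplicity-code expanders of Kalev and Ta-Shma [17], routing and arithmetization as in [25], plane-consistency arguments in the spirit of [26], the encoding of label consistency by linear equations [2], and the link between expansion and $\ell_1$ isometry [4]. The upper bound combines localization around the Lasso, as in [29], with exponentiated gradient [20], Maurey sampling [24], and inverse gap weighting [1, 10].

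## 2 PROBLEM STATEMENT AND PRELIMINARIES

In each round $t\le T$, a tuple of feature vectors $(x_{t,1},\dots,x_{t,K})$ in $\mathbb R^d$ is drawn independently from a fixed unknown distribution, where $K\ge2$. The learner picks an arm $a_t$ and observes

$$y_t=x_{t,a_t}^\top\beta^*+\epsilon_t.\tag{1}$$

Given the past, the current features, and $a_t$, the noise is centered and 1-subgaussian. The support $\mathcal S^*$ of $\beta^*$ is nonempty and has at most $s$ elements. We write

$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\Big(\max_a x_{t,a}^\top\beta^*-x_{t,a_t}^\top\beta^*\Big).$$

We use the two assumptions of [29], with the scale normalized to one. Let $\Sigma=\frac1K\sum_a\mathbb E[x_{t,a}x_{t,a}^\top]$.

**A.1:** $\|x_{t,a}\|_\infty\le1$ and $\|\beta^*\|_1\le1$.

**A.2:** $u^\top\Sigma u\ge\frac\kappa s\|u_{\mathcal S^*}\|_1^2$ whenever $\|u_{\mathcal S^{*c}}\|_1\le3\|u_{\mathcal S^*}\|_1$.

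A learner consists of a *trainer* and a *decision rule*. Both know $d,K,T,s,\kappa,b$, and they share a random string $\omega$ that is independent of the instance. Before round $t$, the trainer computes a *model* $\pi_t$ from $\omega$ and the full history, including all features of all past arms. The decision rule then computes $a_t$ from $t$, $\omega$, $\pi_t$, and the current features. The learner is *efficient* if both parts run in polynomial time on every history.

**Definition 2.1.** A learner is *$b$-compact* if it satisfies at least one of the following.

- **(S)** Every model $\pi_t$ is a string of $b$ bits.
- **(R)** In every round, the decision rule reads at most $b$ entries of the current features, possibly adaptively.

Condition (S) covers every algorithm with $b$ bits of memory between rounds, and (R) covers every algorithm that decides within $b$ steps. LRP-Bandit satisfies (S) with $b=\mathrm{poly}(s,\log d,\log T)$ once its selected set is capped at $s$ and its numbers are stored to polylogarithmic precision. Its model consists of the selected set, a low-dimensional estimate, and a low-dimensional Gram matrix, while its random matrices belong to $\omega$.

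**Randomized ETH.** We use the following consequence of the usual hypothesis and the sparsification lemma [16]: no bounded-error randomized algorithm decides 3-SAT with $n$ clauses in time $2^{o(n)}$.

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\tilde O,\tilde\Omega$ hide powers of $\log(dT)$.

## 3 REGRET LOWER BOUNDS FOR COMPACT LEARNERS

In this section, we turn a low-regret compact learner into an algorithm for 3-SAT. §3.1 converts a formula into a matrix, §3.2 uses the matrix to hide a random sign in a feature vector, §3.3 proves the regret bounds, and §3.4 treats regression.

### 3.1 From Formulas to Sparse Dependencies

By repeating clauses and literals, we may assume that a formula has exactly $m^3$ clauses of three literals each, where $m$ is sufficiently large. Set

$$k=m^4,\qquad \rho=\lceil m^{0.9}\rceil,\qquad q_0=\lfloor2^{\rho/2}\rfloor,\qquad d=2^{\lceil m^{2.95}\rceil}.\tag{2}$$

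**Theorem 3.1.** *In time $2^{O(m^{2.9}\log m)}$, one can construct from the formula a matrix $A$ with entries in $\{0,\pm1\}$ and $2k$ nonzero entries per column, such that:*

*(i) if the formula is satisfiable, then some set $U^*$ of $3k$ columns sums to zero;*

*(ii) otherwise, $\|A\mu\|_1\ge2\|\mu\|_1$ for every real vector $\mu$ with at most $q_0$ nonzero entries.*

The proof is in the appendix. We write $M$ for the number of columns and $A_f$ for column $f$.

### 3.2 Hiding a Sign in the Features

Fix an integer $1\le b\le q_0$ and let $\eta=1/(50k^{3/2}\sqrt b)$. Draw a uniform sign $\sigma$ and an independent standard Gaussian vector $g$. Define one *share* for each column:

$$z_f=\tfrac1kA_f^\top g+\eta\sigma.$$

If the formula is satisfiable, then $\sum_{f\in U^*}z_f=3k\eta\sigma$, so $3k$ shares reveal the sign. The next lemma treats the other case.

**Lemma 3.2.** *Suppose the formula is unsatisfiable. For any procedure that adaptively reads at most $b$ shares, the laws of its observations under $\sigma=1$ and $\sigma=-1$ are within total variation distance $0.02$.*

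*Proof.* Let $F$ be a set of at most $b$ columns. By Theorem 3.1(ii), these columns are linearly independent. On their span, equipped with the $\ell_1$ norm, the functional $A\mu\mapsto\sum_{f\in F}\mu_f$ has norm at most $1/2$. By Hahn–Banach, there is a vector $h_F$ with $\|h_F\|_\infty\le1/2$ and $A_f^\top h_F=1$ for all $f\in F$. We may set $h_F$ to zero outside the at most $2kb$ rows met by $F$, which gives $\|h_F\|_2^2\le kb/2$.

We may assume that the procedure is deterministic and reads distinct shares $f_1,f_2,\dots$. Let $F$ be the final set of shares read. Let $u_i=\sum_{j\le i}c_{ij}A_{f_j}$ be the Gram–Schmidt orthonormalization of the columns. Given the earlier observations, reading $z_{f_i}$ is equivalent to reading

$$k\sum_{j\le i}c_{ij}z_{f_j}=u_i^\top g+\sigma\delta_i,\qquad \delta_i=k\eta\sum_{j\le i}c_{ij}=k\eta\,u_i^\top h_F.$$

Both $u_i$ and $\delta_i$ are determined by the earlier observations. Given those observations and $\sigma$, the variable $u_i^\top g$ is standard normal, because $u_i$ is orthogonal to all earlier directions. By the chain rule and Bessel's inequality, the Kullback–Leibler divergence between the two laws is

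$$2\,\mathbb E\sum_i\delta_i^2\le2k^2\eta^2\cdot\frac{kb}2=\frac1{2500}.$$

Pinsker's inequality completes the proof. □

A short model could still use many shares. To prevent this, we store the digits of the shares at secret positions.

Let $L=m^3$. For each $f$, choose signs $\zeta_{f,1},\dots,\zeta_{f,L}$ so that $\sum_{u\le L}2^{-u}\zeta_{f,u}$ is as close as possible to $z_f$. The error is at most $2^{-L}$ whenever $|z_f|\le1$. There are $N=ML$ digits, which we index by $v=(f,u)$.

Let $W=(10^4N)^2$, so that $NW<d$. A *key* is a vector $w\in[W]^N$. A *test vector* with key $w$ has $N$ blocks of $W$ entries. In block $v$, entry $w_v$ equals $\zeta_v$, and the other entries are independent uniform signs. We pad the vector with zeros to dimension $d$.

**Lemma 3.3.** *Suppose the formula is unsatisfiable. Let $w$ be a uniform key, and let $x$ be a fresh test vector with key $w$ and sign $\sigma$. A rule guesses $\sigma$ with probability at most $0.53$ in each of the following cases:*

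*(S) it sees all of $x$ and a $b$-bit function of $w$;*

*(R) it sees all of $w$ and adaptively reads at most $b$ entries of $x$.*

*Proof.* In case (R), each entry can be generated from at most one share and independent randomness, so Lemma 3.2 applies. We prove case (S) in two steps.

*Step 1: Partitioning the keys.* The message divides the keys into at most $2^b$ classes, which we refine as follows. Let $C$ be the remaining part of a class, and suppose its density in $[W]^N$ is at least $2^{-b}/100$. Choose a maximal set $F$ of blocks, possibly empty, for which some value $\theta$ satisfies

$$\Pr_{w\in C}[w_F=\theta]\ge W^{-|F|/2}.$$

Remove the piece $C'=\{w\in C:w_F=\theta\}$ and repeat. The keys that are never removed have total probability at most $0.01$.

The density of $C'$ lies between $W^{-|F|/2}2^{-b}/100$ and $W^{-|F|}$. Hence $W^{|F|/2}\le100\cdot2^b$, and $W\ge2^{16}$ gives $|F|\le b$. By maximality, every nonempty set $I$ of blocks disjoint from $F$ satisfies

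$$\max_{\theta'}\Pr_{w\in C'}[w_I=\theta']\le W^{-|I|/2}.$$

*Step 2: The other blocks look uniform.* Condition on $w\in C'$ and on $(g,\sigma)$. Relative to uniform signs, the blocks outside $F$ have density $\mathbb E_{w\in C'}\prod_{v\notin F}(1+\zeta_vx_{v,w_v})$. With $w,w'$ independent and uniform in $C'$, their $\chi^2$ divergence from uniform is

$$\mathbb E\prod_{v\notin F}\big(1+\mathbf 1[w_v=w'_v]\big)-1=\sum_{\emptyset\ne I\subseteq F^c}\Pr[w_I=w'_I]\le(1+W^{-1/2})^N-1\le e^{10^{-4}}-1.$$

They are also conditionally independent of the blocks in $F$, since $w_F$ is constant on $C'$. Replacing them by uniform signs therefore changes the law of $x$ by at most $0.01$ in total variation.

After this replacement, $x$ can be generated from at most $b$ fixed shares. By Lemma 3.2, given $w\in C'$, the original laws of $x$ under the two signs are within distance $0.02+2(0.01)=0.04$. The message is constant on $C'$, so the rule succeeds there with probability at most $0.52$. The leftover keys add at most $0.01$. □

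### 3.3 The Regret Lower Bound

Let $T=T(d)$ and $b=b(d)$ be integer functions, computable in time $\mathrm{poly}(d)$, such that for all large $d$,

$$\log d\le b\le\min\{T,\ \exp(\log^{0.3}d)\},\qquad T\le d^{O(1)}.\tag{3}$$

**Theorem 3.4.** *Assume randomized ETH and (3), and fix an efficient $b$-compact learner. Consider instances that satisfy A.1 and have $K=2$, $s\le\log^3d$, features in $\{0,\pm1\}^d$, and rewards in $\{\pm1\}$.*

*(a) For infinitely many $d$, some such instance has $\Sigma\succeq I/4$, hence satisfies A.2 with $\kappa=1/4$, and*
$$\mathrm{Regret}(T)\ge\frac{T^{2/3}}{b^{1/3}\log^3d}.$$

*(b) For infinitely many $d$, some such instance, not required to satisfy A.2, has*
$$\mathrm{Regret}(T)\ge\frac{T}{\sqrt b\,\log^3d}.$$

*Proof.* Suppose (a) fails. Then, for all large $d$, the regret is below $R=T^{2/3}b^{-1/3}/\log^3d$ on every instance described there. Given a formula, use the parameters (2). We have $\log b\le m^{0.885}$, so $b\le q_0$. Put

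$$n_0=\lceil T^{2/3}b^{-1/3}\rceil,\qquad\lambda=\frac1{100\sqrt{n_0}}.$$

Since $n_0\le2T^{2/3}b^{-1/3}$, we have $T\lambda\eta\ge T^{2/3}b^{-1/3}/(10^4m^6)$. As $m^6=o(\log^3d)$, it follows that

$$R=o(n_0)\qquad\text{and}\qquad R=o(T\lambda\eta).\tag{4}$$

*Step 1: The simulation.* Draw one uniform key $w$ and run the learner for $T$ rounds. Each round is independently of one of two types, with equal probability.

- In a *test round*, draw a fresh test vector $x$ with sign $\sigma_t$ and offer the arms $x$ and $-x$. If the learner plays $\hat\sigma_tx$, where $\hat\sigma_t\in\{\pm1\}$, return a $\pm1$ reward with mean $\lambda\eta\hat\sigma_t\sigma_t$. The round is *correct* if $\hat\sigma_t=\sigma_t$.
- In a *probe round*, offer the zero vector and the *probe* $(\xi,-1)$, where $\xi$ is uniform in $\{\pm1\}^{d-1}$. Return a $\pm1$ reward with mean $0$ for the zero vector and mean $-1/2$ for the probe.

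Accept if the probe is played at most $n_0$ times and there are at least $0.45T$ correct test rounds.

The simulation does not use a satisfying assignment. It runs in time $\mathrm{poly}(d)=2^{O(m^{2.95})}$. Sampling with $\mathrm{poly}(d)$ bits of precision changes its law by $o(1)$.

*Step 2: Unsatisfiable formulas.* Fix $t$. Condition on $\omega$ and on the underlying randomness of all earlier rounds, but not on the key. Then $\pi_t$ is a function of $w$, and $w$ is still uniform. By Lemma 3.3, round $t$ is a correct test round with probability at most $0.265$. By Markov's inequality, the simulation accepts with probability at most $0.265/0.45<0.6$.

*Step 3: A bandit instance for satisfiable formulas.* Fix any key $w$, and let $U^*$ be as in Theorem 3.1(i). For $f\in U^*$ and $u\le L$, let $\beta^*$ equal $\lambda2^{-u}/(3k)$ at position $w_{f,u}$ of block $(f,u)$. Let its last coordinate be $1/2$, and let all other coordinates be zero. Keep the feature distribution of Step 1, but let each arm $x$ give a $\pm1$ reward with mean $x^\top\beta^*$.

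This instance satisfies A.1 and has sparsity $3m^7+1\le\log^3d$. The probe has second-moment matrix $I$, so $\Sigma\succeq I/4$. The learner's regret on this instance is therefore below $R$.

Let $\mathcal G$ be the event that $|z_f|\le1$ for all $f\in U^*$ in all test rounds. Given the sign, each share is Gaussian with variance $2/k$ and mean at most $1/2$ in absolute value. Hence $\Pr[\mathcal G^c]\le6kTe^{-k/16}=o(1)$. On $\mathcal G$, every test vector satisfies

$$|x^\top\beta^*-\lambda\eta\sigma_t|\le\lambda2^{-L}\le\lambda\eta/2.\tag{5}$$

Each incorrect test round then costs at least $\lambda\eta$. The mean of a probe is within $\lambda$ of $-1/2$, so each play of it costs at least $1/4$.

By (4) and Markov's inequality, with probability $1-o(1)$ the probe is played at most $n_0$ times and at most $0.02T$ test rounds are incorrect. With probability $1-o(1)$ there are also at least $0.47T$ test rounds. Thus the acceptance condition holds on this instance with probability $1-o(1)$.

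*Step 4: Comparison with the simulation.* Condition on $\omega$ and on all features and signs, within $\mathcal G$. Stop both processes when the learner selects the probe for the $(n_0+1)$-st time, before that reward is drawn. Stopping does not affect acceptance.

The divergence between $\pm1$ variables with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. All simulated means have $|\mu'|\le1/2$. By (5) and the chain rule, the divergence between the stopped processes is at most

$$\tfrac43\big(n_0\lambda^2+T4^{-L}\big)=\tfrac43\cdot10^{-4}+o(1).$$

Their total variation distance is therefore at most $0.01$, and the simulation accepts with probability at least $0.98$.

A constant number of repetitions now decides satisfiability in time $2^{o(m^3)}$, which contradicts randomized ETH. This proves (a).

For (b), replace the probe by a second zero vector with simulated mean $0$, drop the condition on the number of probes, and take $\lambda=1/4$. Then $T\lambda\eta=T/(200m^6\sqrt b)$, so regret below $T/(\sqrt b\log^3d)$ is again $o(T\lambda\eta)$. Steps 2–4 go through with the probe terms deleted. □

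Taking $T$ to be a large power of $d$ gives a simple consequence. Under randomized ETH, no efficient learner with $b=\mathrm{poly}(s,\log d,\log T)$ has regret $\mathrm{poly}(d)\,T^{2/3-\delta}$ under A.1–A.2, for any fixed $\delta>0$. None has regret $\mathrm{poly}(d)\,T^{1-\delta}$ under A.1 alone.

The obstruction is computational. In these instances, $\beta^*$ lies in a known class $\mathcal F$ of at most $d^s$ vectors. For a finite realizable class and bounded rewards, FALCON [27] has regret $O(\sqrt{KT\log(|\mathcal F|T)})$, and each of its policies is determined by one member of $\mathcal F$. Exhaustive search therefore attains regret $\tilde O(\sqrt T)$ here with models of $O(s\log d)$ bits.

### 3.4 Consequence for Sparse Regression

Call a predictor $b$-compact if it is evaluated in polynomial time from a trained model and satisfies (S) or (R).

**Corollary 3.5.** *Assume randomized ETH and (3). Consider an efficient algorithm that receives $T$ independent samples $(x,y)$, with $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=x^\top\beta^*$, and outputs a $b$-compact predictor $\hat y$. For infinitely many $d$, some instance with A.1 and $s\le\log^3d$ has*
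$$\mathbb E\big(\hat y(x)-x^\top\beta^*\big)^2\ge\frac1{b\log^5d}.$$

*Proof.* Suppose not. Take $\lambda=1/4$ and train on test vectors with a common uniform key and labels of mean $\lambda\eta\sigma$. Accept if the sign of $\hat y$ on a fresh test vector equals its hidden sign. For an unsatisfiable formula, Lemma 3.3 bounds the acceptance probability by $0.53$.

For a satisfiable formula, Step 4 shows that the data are within distance $o(1)$ of data generated by the vector $\beta^*$ of Step 3. Outside an event of probability $o(1)$, (5) shows that a wrong sign forces squared error at least $(\lambda\eta/2)^2=\Omega(1/(bm^{12}))$. Since $m^{12}=o(\log^5d)$, the acceptance probability is $1-o(1)$. This contradicts randomized ETH. □

For comparison, $\ell_1$-constrained least squares followed by Maurey sampling [24] has error $O(\log d/b+\sqrt{\log d/T})$. This matches the corollary up to logarithmic factors when $T\ge b^2$.

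## 4 LRS-BANDIT ALGORITHM

We now present the Lasso Random Sampling Bandit (LRS-Bandit). §4.1 localizes $\beta^*$, §4.2 relates regret to prediction error, and §4.3 states and analyzes the algorithm. Put $\ell=\log(2dKT)$ and $\Lambda=s/\kappa$. Applying A.2 to a coordinate vector shows that $\Lambda\ge1$.

### 4.1 Lasso Estimator and Localization

Play uniformly random arms for $n\le T$ rounds. Let $\hat\beta$ minimize

$$\frac1{2n}\sum_{t\le n}(y_t-x_{t,a_t}^\top\beta)^2+\lambda_0\|\beta\|_1,\qquad\lambda_0=2\sqrt{2\ell/n}.$$

To obtain $\beta_0$, keep the $s$ entries of $\hat\beta$ of largest magnitude, clip them to $[-1,1]$, and round them to multiples of $1/(dT)$. The following bound is standard [7].

**Lemma 4.1.** *Under A.1–A.2, if $n\ge4096\Lambda^2\ell$, then $\|\beta_0-\beta^*\|_1\le140\Lambda\sqrt{\ell/n}$ with probability at least $1-2/T$.*

*Proof.* Let $\hat\Sigma$ be the empirical Gram matrix. Subgaussian tail bounds and a union bound give, with the stated probability,

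$$\Big\|\frac1n\sum_t\epsilon_tx_{t,a_t}\Big\|_\infty\le\frac{\lambda_0}2,\qquad\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le2\sqrt{\ell/n}.$$

For $u=\hat\beta-\beta^*$, optimality then gives $u^\top\hat\Sigma u+\lambda_0\|u_{\mathcal S^{*c}}\|_1\le3\lambda_0\|u_{\mathcal S^*}\|_1$. Thus A.2 applies, and

$$u^\top\hat\Sigma u\ge\big(\Lambda^{-1}-32\sqrt{\ell/n}\big)\|u_{\mathcal S^*}\|_1^2\ge\|u_{\mathcal S^*}\|_1^2/(2\Lambda).$$

Hence $\|u\|_1\le24\Lambda\lambda_0\le68\Lambda\sqrt{\ell/n}$. Truncation at most doubles the error, clipping does not increase it, and rounding adds at most $1/T$. □

### 4.2 Inverse Gap Weighting

Given scores $\hat v\in\mathbb R^K$ with maximizer $\hat a$, write $\Delta_a=\hat v_{\hat a}-\hat v_a$. For $\gamma>0$, set

$$p_a=\frac1{K+\gamma\Delta_a}\quad(a\ne\hat a),\qquad p_{\hat a}=1-\sum_{a\ne\hat a}p_a.\tag{6}$$

**Lemma 4.2** (as in [10]). *For every $v\in\mathbb R^K$,*
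$$\sum_ap_a\big(\max_{a'}v_{a'}-v_a\big)\le\frac{2K}\gamma+\gamma\sum_ap_a(\hat v_a-v_a)^2.$$

*Proof.* Let $a^*$ maximize $v$, and put $e_a=\hat v_a-v_a$. The left side equals

$$\sum_ap_a\Delta_a+\sum_ap_ae_a-e_{a^*}-\Delta_{a^*}.$$

The first term is at most $K/\gamma$. The second is at most $\frac\gamma2\sum_ap_ae_a^2+\frac1{2\gamma}$. The third is at most $\frac\gamma2p_{a^*}e_{a^*}^2+\frac1{2\gamma p_{a^*}}$. Add these bounds and use $1/p_{a^*}\le K+\gamma\Delta_{a^*}$. □

### 4.3 The Algorithm and Its Regret

---

**LRS-Bandit Algorithm**

**Require:** $n,r,q,\gamma$. Set $\nu=\sqrt{\ell/T}$.

1. Play uniformly for $\min\{n,T\}$ rounds and compute $\beta_0$ as in §4.1. If $n=0$, set $\beta_0=0$.
2. Let $P_{n+1}$ be uniform on the $2d$ signed coordinate vectors.
3. **For** $t=n+1,\dots,T$:
   - Draw $u_1,\dots,u_q$ independently from $P_t$, and deploy $\tilde\beta_t=\beta_0+\frac rq\sum_iu_i$.
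   - Draw $a_t$ from (6) with scores $\hat v_a=x_{t,a}^\top\tilde\beta_t$, and observe $y_t$.
   - Put $\beta_t=\beta_0+r\,\mathbb E_{u\sim P_t}[u]$ and $g_t=(x_{t,a_t}^\top\beta_t-y_t)\,x_{t,a_t}$.
   - Update $P_{t+1}(u)\propto P_t(u)\exp(-\nu\,g_t^\top u)$.

---

The algorithm solves at most one Lasso problem and uses $\tilde O(d+K(s+q))$ arithmetic operations per round. Its model consists of $\beta_0$ and $q$ signed indices.

**Theorem 4.3.** *Let $b\ge CKs\ell$ for a sufficiently large absolute constant $C$. With suitable parameters, LRS-Bandit is efficient, satisfies both (S) and (R), and has the following guarantees.*

*(a) Under A.1–A.2,*
$$\mathrm{Regret}(T)=O\Big(K(\Lambda\ell T)^{2/3}b^{-1/3}+(K\Lambda\ell)^{2/5}T^{3/5}+\Lambda^2\ell\Big).$$

*(b) Under A.1 alone,*
$$\mathrm{Regret}(T)=O\Big(K^{3/2}T\sqrt{\ell/b}+K^{1/2}\ell^{1/4}T^{3/4}\Big).$$

*Proof.* We may assume that $b$ is at most polynomial in $d,K,T$, since beyond that the first term of each bound is dominated by the others. Take $q=\lfloor b/(4K\ell)\rfloor$. The model has $O(s\ell)+2q\ell\le b$ bits, and the decision rule reads at most $K(s+q)\le b$ entries.

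For (a), take

$$n=\big\lceil K(\Lambda\ell T)^{2/3}b^{-1/3}+(K\Lambda\ell)^{2/5}T^{3/5}+4096\Lambda^2\ell\big\rceil,\qquad r=140\Lambda\sqrt{\ell/n}<3.$$

If $n\ge T$, the bound is trivial. For (b), take $n=0$ and $r=1$. In both cases, $\|\beta^*-\beta_0\|_1\le r$ outside an event that contributes at most $4$ to the regret. We condition on a history of the first $n$ rounds for which this holds. All sums below run over $n<t\le T$.

The standard exponential-weights inequality gives

$$\sum_tg_t^\top(\beta_t-\beta^*)\le r\Big(\frac{\log(2d)}\nu+\frac\nu2\sum_t\|g_t\|_\infty^2\Big).$$

The noise is centered, and $\mathbb E\|g_t\|_\infty^2\le4r^2+1\le37$. Taking expectations yields

$$\mathbb E\sum_t\big(x_{t,a_t}^\top(\beta_t-\beta^*)\big)^2\le20r\sqrt{T\ell}.$$

For each fixed arm, the sampling error $x_{t,a}^\top(\tilde\beta_t-\beta_t)$ has second moment at most $r^2/q$. For the chosen arm, it is therefore at most $Kr^2/q$. Hence

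$$\mathbb E\sum_t\big(x_{t,a_t}^\top(\tilde\beta_t-\beta^*)\big)^2\le V:=40r\sqrt{T\ell}+2KTr^2/q.$$

Lemma 4.2 with $\gamma=\sqrt{2KT/V}$ now gives

$$\mathrm{Regret}(T)\le2n+4+2\sqrt{2KTV}=O\Big(n+\sqrt{Kr}\,\ell^{1/4}T^{3/4}+K^{3/2}Tr\sqrt{\ell/b}\Big).$$

This is (b) when $n=0$ and $r=1$. In case (a), the last two terms are $O(\sqrt{K\Lambda\ell}\,T^{3/4}n^{-1/4})$ and $O(K^{3/2}\Lambda\ell T/\sqrt{nb})$. Both are $O(n)$ by the choice of $n$. □

Combining Theorems 3.4 and 4.3 gives the trade-off.

**Corollary 4.4.** *Assume randomized ETH, (3), and $b\ge\log^5d$. For $K=2$ and $s=\lfloor\log^3d\rfloor$, the optimal worst-case regret of efficient $b$-compact learners is, up to powers of $\log d$,*

- *$T^{2/3}b^{-1/3}$ under A.1–A.2 with $\kappa=1/4$, if $T\ge b^5$;*
- *$Tb^{-1/2}$ under A.1 alone, if $T\ge b^2$.*

*The upper bounds hold for all large $d$, and the lower bounds hold for infinitely many $d$.*

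## 5 CONCLUSION AND FUTURE WORKS

**Conclusion.** A sparse reward function has a short description, but under randomized ETH an efficient learner cannot always find a comparably short and accurate one, in any representation. In the range of Corollary 4.4, a budget of $b$ bits or feature reads improves the regret by a factor of $b^{1/3}$ under compatibility and $b^{1/2}$ without it, up to logarithmic factors.

**Future works.** Our lower bounds are asymptotic, and they cover budgets only up to $\exp(\log^{0.3}d)$. They say nothing about learners that store a full $d$-dimensional model and also read all features. We have not optimized the dependence on $s$ and $K$, and we make no optimality claim for the terms of Theorem 4.3 that do not involve $b$. It would also be useful to remove the algorithm's knowledge of $T$, $s$, and $\kappa$.

## REFERENCES

[1] N. Abe and P. Long. 1999. Associative reinforcement learning using linear probabilistic concepts. *ICML*.

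[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. 1997. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* 54.

[3] H. Bastani and M. Bayati. 2020. Online decision making with high-dimensional covariates. *Operations Research* 68.

[4] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. 2008. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*.

[5] A. Bhattacharyya et al. 2021. Parameterized intractability of even set and shortest vector problem. *J. ACM* 68.

[6] R.-D. Buhai, J. Ding, and S. Tiegel. 2024. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

[7] P. Bühlmann and S. van de Geer. 2011. *Statistics for High-Dimensional Data*. Springer.

[8] D. Foster, S. Kale, and H. Karloff. 2016. Online sparse linear regression. *COLT*.

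[9] D. Foster, H. Karloff, and J. Thaler. 2015. Variable selection is hard. *COLT*.

[10] D. J. Foster and A. Rakhlin. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

[11] M. Göös, T. Pitassi, and T. Watson. 2017. Query-to-communication lifting for BPP. *FOCS*.

[12] R. Gupta, B. Lin, and X. Zheng. 2026. Tight lower bound for approximating parametrized maximum likelihood decoding under ETH. arXiv:2605.08797.

[13] A. Gupte, N. Vafa, and V. Vaikuntanathan. 2024. Sparse linear regression and lattice problems. arXiv:2402.14645.

[14] B. Hao, T. Lattimore, and M. Wang. 2020. High-dimensional sparse linear bandits. *NeurIPS*.

[15] S. Hirahara. 2022. NP-hardness of learning programs and partial MCSP. *FOCS*.

[16] R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.

[17] I. Kalev and A. Ta-Shma. 2022. Unbalanced expanders from multiplicity codes. *RANDOM*.

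[18] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. 2024. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

[19] G.-S. Kim and M. C. Paik. 2019. Doubly-robust Lasso bandit. *NeurIPS*.

[20] J. Kivinen and M. Warmuth. 1997. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132.

[21] H. Lee, T. Hwang, and M.-h. Oh. 2025. Lasso bandit with compatibility condition on optimal arm. *ICLR*.

[22] H. Lin, V. Mirrokni, and D. Woodruff. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[23] M.-h. Oh, G. Iyengar, and A. Zeevi. 2021. Sparsity-agnostic Lasso bandit. *ICML*.

[24] G. Pisier. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

[25] A. Polishchuk and D. Spielman. 1994. Nearly-linear size holographic proofs. *STOC*.

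[26] R. Raz and S. Safra. 1997. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*.

[27] D. Simchi-Levi and Y. Xu. 2022. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research* 47.

[28] J. Steinhardt and J. Duchi. 2015. Minimax rates for memory-bounded sparse linear regression. *COLT*.

[29] X. Wang, M. M. Wei, and T. Yao. 2023. Efficient sparse linear bandits under high dimensional data. *KDD*.

[30] X. Yu, M. Lyu, and I. King. 2017. CBRAP: Contextual bandits with random projection. *AAAI*.

[31] Y. Zhang, M. Wainwright, and M. Jordan. 2014. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

## 6 APPENDIX: PROOF OF THEOREM 3.1

Let $D=3m$ and $\alpha=\rho D/k$. Choose a prime $p$ with $k<p\le2k$, and regard $[k]$ as a subset of $\mathbb F_p$. For large $m$, the parameters (2) satisfy

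$$q_0\rho D<2^\rho,\qquad4000\,\alpha m^2<1.\tag{7}$$

The *jet* of a polynomial $f$ at $j$ is $J_jf=(f(j),f'(j),\dots,f^{(\rho-1)}(j))$. The first lemma is a vector-valued form of the expansion theorem of [17], and its proof uses their method.

**Lemma 6.1.** *Let $U$ be a set of at most $q_0$ univariate polynomials of degree less than $D$, with coefficients in a finite-dimensional $\mathbb F_p$-vector space. Then*
$$\frac1k\sum_{j\in[k]}|J_j(U)|\ge(1-\alpha)|U|.$$

*Proof.* Assume that $U$ is nonempty. Identify the coefficient space $\mathbb F_p$-linearly with an extension field of $\mathbb F_p$. This identification commutes with differentiation and with evaluation at points of $\mathbb F_p$.

For a multilinear polynomial $Q(Z_0,\dots,Z_{\rho-1})$ over this field, put $Q[f]=Q(f,f',\dots,f^{(\rho-1)})$. It has degree less than $\rho D$. Requiring $Q[f]=0$ for all $f\in U$ imposes at most $q_0\rho D$ linear conditions on $2^\rho$ coefficients. By (7), there is a nonzero solution $Q_0$, which must be nonconstant.

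While $Q_h$ is nonconstant, write $Q_h=Q_{h+1}Z_{r_h}+P_h$, where $Z_{r_h}$ is its highest variable and $Q_{h+1},P_h$ involve only lower variables. This chain ends at a nonzero constant. For $f\in U$, let $h(f)$ be the least $h$ with $Q_{h+1}[f]\ne0$. Call $j$ *good* for $f$ if $Q_{h(f)+1}[f](j)\ne0$. At most $\rho D$ points are not good for $f$.

Suppose that $j$ is good for both $f$ and $\tilde f$, and that $J_jf=J_j\tilde f$. We may assume $h=h(f)\le h(\tilde f)$. Then

$$Q_h[f]=Q_h[\tilde f]=0,\qquad Q_{h+1}[f](j)=Q_{h+1}[\tilde f](j)\ne0.$$

Differentiate the identity $Q_h[f]=0$ a total of $u\ge1$ times. This expresses $Q_{h+1}[f]\,f^{(r_h+u)}$ as a fixed polynomial in lower derivatives of $f$, and the same expression holds for $\tilde f$. By induction, all derivatives of $f$ and $\tilde f$ agree at $j$. Since $D<p$, Taylor's formula gives $f=\tilde f$.

Thus $J_j$ is injective on the polynomials for which $j$ is good. Summing over $j$ proves the lemma. □

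Next, we encode the formula by a trivariate polynomial. A *witness* is a polynomial $X(Y_1,Y_2,Y_3)$ with coefficients in $\mathbb F_p^{22}$ and degree less than $D$ in each variable. A *color* is a pair $(c,i)\in[3]\times[k]$, and $c$ is its *direction*. A *plane* of color $(c,i)$ is a polynomial of the same kind in the two variables other than $Y_c$. The restriction $X|_{Y_c=i}$ is an example.

**Lemma 6.2.** *There is a notion of a valid plane of each color, checkable in time $\mathrm{poly}(m)$, with the following properties.*

*(i) If the formula is satisfiable, then some witness has all its restrictions valid.*

*(ii) If some witness has valid restrictions at $10m$ colors of direction 1 and at $10m$ colors of direction 3, then the formula is satisfiable.*

*Proof.* *Step 1: Equations within planes.* Place one clause in each cell of $[m]^3$. The occurrences of variables form the set $\Omega=\Omega'\times[m]$, where $\Omega'=[3]\times[m]^2$ and the last factor is the third grid coordinate. Let $\tau$ be a permutation of $\Omega$ whose cycles are the sets of occurrences of the individual variables.

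Form a bipartite multigraph on $[m]\sqcup[m]$ with one edge for each $o\in\Omega$, joining the last coordinates of $o$ and $\tau(o)$. It is $|\Omega'|$-regular, so by König's theorem it has a proper edge coloring by elements of $\Omega'$. If $\tau(a,u)=(a',u')$ and this edge receives $e\in\Omega'$, route it as

$$(a,u)\to(e,u)\to(e,u')\to(a',u').$$

This writes $\tau=\tau_1\circ\tau_2\circ\tau_3$ as a product of permutations. Here $\tau_1$ and $\tau_3$ preserve the third grid coordinate, and $\tau_2$ preserves the first.

Introduce unknown functions $v_0,v_1,v_2:\Omega\to\mathbb F_p$, giving nine unknowns per cell. Impose

$$v_0^2=v_0,\qquad v_1=v_0\circ\tau_1,\qquad v_2=v_1\circ\tau_2,\qquad v_0=v_2\circ\tau_3.$$

In each cell, also impose the cubic equation stating that $v_0$ satisfies its clause. This system is solvable exactly when the formula is satisfiable.

There are 13 equations per cell, each of degree at most 3. The three that use $\tau_2$ involve only cells with the same first coordinate, and we assign them direction 1. The other ten involve only cells with the same third coordinate, and we assign them direction 3.

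*Step 2: Validity.* Consider an equation type $e\in[13]$ of direction $c$, and let $a\in[m]^2$ specify the other two coordinates. Let $E_{e,a,u}=0$ be that equation at the cell with $Y_c=u$. We view $E_{e,a,u}$ as a polynomial in the $9m^2$ unknowns of a grid plane. Let $\mathcal L_u$ be the Lagrange basis on $[m]$, and let $Z(Y)=\prod_{u\in[m]}(Y-u)$.

For a plane $B$, let $B^\circ$ list the values of its first nine components on $[m]^2$, and let $B_1,\dots,B_{13}$ be its other components. A plane $B$ of color $(c,i)$ is *valid* if

$$\sum_{u\in[m]}\mathcal L_u(i)\,E_{e,a,u}(B^\circ)=Z(i)\,B_e(a)\tag{8}$$

for every $e$ of direction $c$ and every $a\in[m]^2$. In particular, all planes of direction 2 are valid.

For (i), interpolate a solution with degree less than $m$ in each variable to obtain the first nine components of $X$. For $B=X|_{Y_c=i}$, the left side of (8) is a polynomial in $i$ of degree less than $4m$ that vanishes on $[m]$. Its quotient by $Z$ has degree less than $D$. Interpolating these quotients over $a$ defines the remaining components.

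For (ii), with $B=X|_{Y_c=i}$, both sides of (8) are polynomials in $i$ of degree less than $10m$. They agree at $10m$ points, so they are identical. Evaluating at $i\in[m]$ shows that the first nine components of $X$ solve the system. □

**The matrix.** Write $J^c_i$ for the jet in the variable $Y_c$ at $i$. We index entries of iterated jets by the order of differentiation in each variable, so jets in different variables commute.

A *label* of color $(c,i)$ is a $\rho$-tuple of planes of that color whose first member is valid. It is a candidate for $J^c_iX$. For such a label $f$ and a color $(c',j)$ with $c'\ne c$, the *link* of $f$ toward $(c',j)$ is

$$\big(\{(c,i),(c',j)\},\ J^{c'}_jf\big).$$

The columns of $A$ are the labels, and its rows are the links that occur. Column $f$ is nonzero exactly at its $2k$ links, with entry $+1$ if $c<c'$ and $-1$ if $c>c'$. There are at most $3kp^{22\rho D^2}=2^{O(m^{2.9}\log m)}$ labels, and $A$ can be built by enumeration. For a set $U$ of labels, let $\Gamma(U)$ be the set of their links.

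**Lemma 6.3.** *If the formula is unsatisfiable, then $|\Gamma(U)|\ge(k+1)|U|$ whenever $|U|\le q_0$.*

*Proof.* Suppose that $|U|\le q_0$ and $|\Gamma(U)|<(k+1)|U|$. We construct a witness as in Lemma 6.2(ii).

*Step 1: Most links are shared.* A *slot* is a pair $(f,\chi)$, where $f\in U$ and $\chi$ is a color whose direction differs from that of $f$. There are $2k|U|$ slots. Let $\Gamma_{\chi\chi'}$ be the set of links toward $\chi'$ of the labels in $U$ of color $\chi$. Summing Lemma 6.1 over colors and directions gives

$$\sum_{(\chi,\chi')}|\Gamma_{\chi\chi'}|\ge2k(1-\alpha)|U|,$$

where the sum is over ordered pairs of colors of different directions. By inclusion–exclusion,

$$\sum_{\{\chi,\chi'\}}|\Gamma_{\chi\chi'}\cap\Gamma_{\chi'\chi}|>(k-2\alpha k-1)|U|.$$

For each link counted here, choose one slot with that link from each side, and match the two slots. Call their labels *partners*. Each slot is matched at most once, and at most $(4\alpha k+2)|U|\le6\alpha k|U|$ slots are unmatched.

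Let $n_2$ be the number of labels of direction 2 in $U$. There are $k(|U|-n_2)$ slots pointing toward direction 2, and at most $2kn_2$ of them can be matched. Hence $3n_2\ge(1-6\alpha)|U|$, and so $n_2\ge|U|/4$.

*Step 2: Most triangles close.* Take $f_2\in U$ of color $(2,j)$, and take $(i,l)\in[k]^2$. Call $(f_2,i,l)$ *closed* if $f_2$ has partners $f_1$ and $f_3$ of colors $(1,i)$ and $(3,l)$, and $J^3_lf_1=J^1_if_3$. We discard three kinds of triples.

1. One of the partners $f_1,f_3$ does not exist.
2. Both exist, but $f_1$ has no partner of color $(3,l)$.
3. Both exist, but another label in $U$ of color $(3,l)$ has the same image as $f_3$ under $J^1_iJ^2_j$.

An unmatched slot of a label of direction 2 accounts for $k$ triples of the first kind. An unmatched slot of a label $f_1$ of direction 1 accounts for at most $k$ triples of the second kind, since $f_1$ and $j$ determine $f_2$. These two kinds therefore contain at most $6\alpha k^2|U|$ triples.

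For the third kind, let $U'$ be the labels in $U$ of color $(3,l)$. Applying Lemma 6.1 twice shows that $|J^1_iJ^2_j(U')|$ averages at least $(1-\alpha)^2|U'|$ over $(i,j)$. The number of labels that share their image is at most $2(|U'|-|J^1_iJ^2_j(U')|)$, so it averages at most $4\alpha|U'|$. Since $f_3$ and $j$ determine $f_2$, this kind contains at most $4\alpha k^2|U|$ triples.

Every remaining triple is closed. Indeed, if $f_3'$ is the partner of $f_1$ of color $(3,l)$, then

$$J^1_iJ^2_jf_3'=J^2_jJ^3_lf_1=J^1_iJ^3_lf_2=J^1_iJ^2_jf_3,$$

which forces $f_3'=f_3$. Thus at most $10\alpha k^2|U|\le40\alpha k^2n_2$ triples are not closed.

*Step 3: Interpolation.* Fix $f_2$ for which at most a $40\alpha$ fraction of the pairs $(i,l)$ is not closed. Choose independent uniform subsets $I_1,I_3\subseteq[k]$ of size $10m$. By (7), the expected number of non-closed pairs in $I_1\times I_3$ is less than one. Fix a choice with none.

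For $i\in I_1$ and $l\in I_3$, let $B^1_i$ and $B^3_l$ be the first members of the corresponding partners of $f_2$. These planes are valid, and

$$B^1_i(Y_2,l)=B^3_l(i,Y_2)\qquad(i\in I_1,\ l\in I_3).\tag{9}$$

Choose a witness $X$ with $X|_{Y_3=l}=B^3_l$ for $D$ values $l\in I_3$. By (9), for each $i\in I_1$, the planes $X|_{Y_1=i}$ and $B^1_i$ agree at $D$ values of $Y_3$, so they are equal. Using (9) again, with $|I_1|\ge D$, gives $X|_{Y_3=l}=B^3_l$ for every $l\in I_3$. By Lemma 6.2(ii), the formula is satisfiable, a contradiction. □

*Proof of Theorem 3.1.* If the formula is satisfiable, take $X$ from Lemma 6.2(i), and let $U^*$ consist of the $3k$ labels $J^c_iX$. For each pair of colors of different directions, the two labels have the same link with opposite signs. Their columns therefore sum to zero.

If the formula is unsatisfiable, let $\mu$ have at most $q_0$ nonzero entries. Write $f\sim e$ if $e$ is a link of $f$. Each row satisfies

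$$|(A\mu)_e|\ge2\max_{f\sim e}|\mu_f|-\sum_{f\sim e}|\mu_f|.$$

By Lemma 6.3,

$$\sum_e\max_{f\sim e}|\mu_f|=\int_0^\infty\big|\Gamma(\{f:|\mu_f|>\theta\})\big|\,d\theta\ge(k+1)\|\mu\|_1.$$

Summing over the rows gives $\|A\mu\|_1\ge2(k+1)\|\mu\|_1-2k\|\mu\|_1=2\|\mu\|_1$. □
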